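# Compressive Measurements Generated by Structurally Random Matrices: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

*Abstract*— Haimi-Cohen and Lai determined the covariances, bounded the tails, and proved the asymptotic multivariate normality of the coefficients sampled by a structurally random matrix. They treated local randomization, random convolution and global randomization, using two central limit theorems and three concentration inequalities. We prove all three of their theorems without these tools. The difficult case is global randomization, which leads to a randomly permuted sum. We show that, with a suitable weight, the average effect of a transposition on this sum is an explicit quadratic function of the sum itself. The variance, the tail bound and the normal limit then follow from three substitutions into one identity. The only limit theorem we quote is Lévy's continuity theorem.

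## I. INTRODUCTION

In compressive sensing, a signal $\mathbf x\in\mathbb R^n$ is observed through $m\ll n$ linear measurements $\mathbf y=\Phi\mathbf x$. When $\Phi$ is random, the design of a quantizer for $\mathbf y$ depends on the distribution that $\Phi$ induces on the measurements.

### A. Structured Sensing Matrices

A *structurally random matrix* (SRM) [2] randomizes the signal, applies an orthonormal transform, and keeps $m$ randomly chosen coefficients. *Local randomization* (LR) uses random signs, and *global randomization* (GR) uses a random permutation. *Random convolution* (RC) [3] randomizes the phases of the Fourier coefficients.

Do et al. [2] gave conditions for a single SRM coefficient to be asymptotically normal. The main result of Haimi-Cohen and Lai [1, Theorems 1–3] covers LR, RC and GR. For each it gives (a) the means and covariances of the coefficients, (b) a tail bound, and (c) joint asymptotic normality of any fixed number of coefficients. Its proof invokes the inequalities of Hoeffding, Bennett and Chatterjee [4], Lyapunov's central limit theorem (CLT), and the combinatorial CLT [5].

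### B. Limit Theorems for Permuted Sums

Most of the difficulty lies in the combinatorial CLT, which concerns the sum $\sum_k a_kd_{\pi(k)}$ for a random permutation $\pi$. Hoeffding [5] proved it by finding the limits of all moments. Hájek [6] coupled the sum to a sum of independent variables, estimated the coupling error, and applied the classical CLT.

Proofs by Stein's method [7] examine the effect of a transposition; Chen and Röllin [8] give a common framework for them. The usual argument produces a conditional variance, whose fluctuations need a separate estimate [9, Sec. 3.3]. That estimate can be traded for a construction with further transpositions, as done by Bolthausen [10] and Goldstein [11]. The proof closest to ours is that of Roos [12]. He integrates a differential equation for the characteristic function, with error terms that involve two, three and four positions of the permutation.

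### C. Our Contribution

We give a self-contained proof of all parts of Theorems 1–3 of [1]. The simplification comes from weighting a transposition by a term that it *brings into* the sum. With this weight, the quantity that replaces the conditional variance is computed exactly, in one line (equation (10) below). No fourth moments, second transposition or comparison with an independent sample are needed. The same starting identity also supplies the variance formula and the tail bound, which the proofs of normality above leave to separate arguments.

Several ingredients are borrowed. Identity (9) is a Stein coupling in the sense of [8]. Turning such an identity into a differential equation for the characteristic function is the Stein–Tikhomirov method [13], and doing so for the moment generating function is Chatterjee's method [4]. The treatment of independent sums is classical. Our contribution is the choice of weight and the resulting closed form, which we have not seen used for permuted sums. Meckes [14] has an analogous formula for the orthogonal group.

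Sec. II sets up the notation and states three lemmas. Secs. III and IV state the theorems and verify that they contain those of [1]. Sec. V compares the argument with earlier ones. The proofs are in the Appendix.

## II. GENERAL PROPERTIES

### A. Notation

Fix a real sequence with $|x_k|\le x_{\max}$, and let $\mathbf x=[x_1,\dots,x_n]^T$, $n\ge2$. Let $W$ be a real orthonormal $n\times n$ matrix with rows $\mathbf w_j$ and entries $w_{jk}$. Let $F$ be the unitary Fourier matrix, with entries $n^{-1/2}e^{-2\pi i(k-1)(j-1)/n}$. Dependence on $n$, including that of $m$, is usually suppressed. Define

$$\mathbf z\triangleq\sqrt{n/m}\,WR\mathbf x\quad\text{(LR, GR)},\qquad \mathbf z\triangleq\sqrt{n/m}\,F^*RF\mathbf x\quad\text{(RC)},$$

where the random matrix $R$ is specified in Secs. III and IV. A measurement is a uniformly chosen entry of $\mathbf z$, so $z_1,\dots,z_n$ are called *mixture components*. Their means and variances are $\mu_j$ and $\sigma_j^2$.

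Fix $r\ge1$. For large $n$ let $J_n=\{j_n(1),\dots,j_n(r)\}$ consist of $r$ distinct indices, and let $\mathbf u^{(n)}\triangleq[z_{j_n(1)},\dots,z_{j_n(r)}]^T$. This sequence is *asymptotically multivariate normal* (AMN) if $\operatorname{cov}\{\mathbf u^{(n)}\}$ is eventually positive definite and

$$\tilde{\mathbf u}^{(n)}\triangleq\operatorname{cov}\{\mathbf u^{(n)}\}^{-1/2}\big(\mathbf u^{(n)}-E\{\mathbf u^{(n)}\}\big)\xrightarrow{d}\mathcal N(\mathbf 0,I_r).$$

Conditions (13) and (14) of [1] are, respectively,

$$\omega_n\triangleq\max_{j\in J_n}\|\mathbf w_j\|_\infty\to0,\tag{1}$$

$$\liminf_{n\to\infty}\,(m/n)\,\boldsymbol\alpha^T\operatorname{cov}\{\mathbf u^{(n)}\}\boldsymbol\alpha>0\quad\text{for every nonzero }\boldsymbol\alpha\in\mathbb R^r.\tag{2}$$

We work with the projections

$$X_{\boldsymbol\theta}\triangleq\sqrt{m/n}\;\boldsymbol\theta^T(\mathbf z-E\{\mathbf z\}),\qquad\boldsymbol\theta\in\mathbb R^n.$$

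The quadratic form $\operatorname{var}\{X_{\boldsymbol\theta}\}=(m/n)\boldsymbol\theta^T\operatorname{cov}\{\mathbf z\}\boldsymbol\theta$ determines all the covariances. Taking $\boldsymbol\theta$ to be the coordinate vector $\mathbf e_j$ isolates $z_j$. For a zero-mean random variable $X$ we write

$$\mathcal E(X)\triangleq\big|E\{e^{iX}\}-e^{-\operatorname{var}\{X\}/2}\big|.$$

### B. Statistical Properties

Every projection is a sum of one of two kinds. The first arises in LR and RC.

*Lemma 1 (independent sums):* Let $Y_k$ be finitely many independent variables, each either a uniform random sign or the cosine of an angle uniform on $[0,2\pi)$. For a real vector $\mathbf c$, let $X=\sum_kc_kY_k$ and $\sigma^2=\operatorname{var}\{X\}$. Then:

(a) $X$ is symmetric and $\sigma^2=\sum_kc_k^2E\{Y_k^2\}$.

(b) $\Pr\{|X|>t\sigma\}\le2e^{-t^2/2}$ for $t\ge0$.

(c) $\mathcal E(X)\le\sigma^2\|\mathbf c\|_\infty^2/8$. □

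The second kind arises in GR.

*Lemma 2 (permuted sums):* Let $\mathbf a,\mathbf d\in\mathbb R^n$ each have entries summing to zero, and let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$. Let $X=\sum_ka_kd_{\pi(k)}$ and $\sigma^2=\operatorname{var}\{X\}$. Then:

(a) $E\{X\}=0$ and $\sigma^2=\|\mathbf a\|_2^2\|\mathbf d\|_2^2/(n-1)$.

(b) $\Pr\{|X|>t\|\mathbf a\|_2\|\mathbf d\|_\infty\}\le2e^{-t^2/6}$ for $t\ge0$. The same holds with $\mathbf a$ and $\mathbf d$ interchanged.

(c) $\mathcal E(X)\le4\|\mathbf a\|_\infty\|\mathbf d\|_\infty+2/n$. □

Applying (c) to $t\mathbf a/\sigma$ shows that $X/\sigma$ is asymptotically normal whenever $n\to\infty$ and $\|\mathbf a\|_\infty\|\mathbf d\|_\infty/\sigma\to0$. Thus Lemma 2 contains the whole combinatorial CLT quoted in [1].

The last lemma passes from projections to vectors.

*Lemma 3:* Assume (2), and that $(m/n)\sigma_j^2$ is bounded uniformly in $j$ and $n$. Suppose that $\mathcal E(X_{\boldsymbol\theta})\to0$ for every sequence $\boldsymbol\theta=\boldsymbol\theta^{(n)}$, supported on $J_n$, along which $\|\boldsymbol\theta\|_1$ and $\operatorname{var}\{X_{\boldsymbol\theta}\}$ are bounded. Then $\{\mathbf u^{(n)}\}$ is AMN. □

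## III. LOCAL RANDOMIZATION

### A. Distribution under Random Signs

In LR, $R=\operatorname{diag}(b_1,\dots,b_n)$, where the $b_k$ are independent uniform signs.

*Theorem 1 (LR mixture components):* For $1\le j,h\le n$:

(a) $z_j$ is symmetric with zero mean, and

$$\operatorname{cov}\{z_j,z_h\}=\frac nm\sum_{k=1}^nw_{jk}w_{hk}x_k^2.\tag{3}$$

(b) $\Pr\{|z_j|>t\sigma_j\}\le2e^{-t^2/2}$ for $t\ge0$.

(c) Under (1) and (2), $\{\mathbf u^{(n)}\}$ is AMN. □

This is Theorem 1 of [1].

### B. Distribution under Random Convolution

For $1\le k\le n$, define $k'\in\{1,\dots,n\}$ by $k'\equiv2-k\pmod n$. In RC, $R=\operatorname{diag}(b_1,\dots,b_n)$, where $b_{k'}$ is the complex conjugate of $b_k$ and the $b_k$ with $k\le k'$ are independent. Each is a uniform sign if $k=k'$, and is uniform on the unit circle otherwise. Let $\rho(l)\triangleq\sum_{k=1}^nx_kx_{k+l}$, with indices reduced modulo $n$.

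*Theorem 2 (RC mixture components):* For $1\le j,h\le n$:

(a) $z_j$ is symmetric with zero mean, and

$$\operatorname{cov}\{z_j,z_h\}=\rho(j-h)/m,\qquad\sigma_j^2=\|\mathbf x\|_2^2/m.\tag{4}$$

(b) $\Pr\{|z_j|>t\sigma_j\}\le2e^{-t^2/2}$ for $t\ge0$.

(c) If (2) holds and $\|F\mathbf x\|_\infty=o(\sqrt n)$, then $\{\mathbf u^{(n)}\}$ is AMN. □

This implies Theorem 2 of [1]. Part (c) there assumes that $\|F\mathbf x\|_\infty$ is bounded. Part (b) there has the bound $2\exp[-t^2\max\{1/4,\xi(t/\tau)\}]$, where $\tau>0$ depends on the signal and

$$\xi(u)=\frac{(1+u)\ln(1+u)-u}{u^2}=\frac1{u^2}\int_0^u\ln(1+s)\,ds\le\frac12 .$$

## IV. GLOBAL RANDOMIZATION

In GR, $R$ is the matrix of a uniform random permutation $\pi$, so that $z_j=\sqrt{n/m}\sum_kx_kw_{j\pi(k)}$. A bar denotes the average of a vector's entries, and $T\triangleq I_n-n^{-1}\mathbf 1\mathbf 1^T$ is the projection that removes this average.

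*Theorem 3 (GR mixture components):* For $1\le j,h\le n$:

(a) $\mu_j=n^{3/2}m^{-1/2}\,\bar{\mathbf w}_j\bar{\mathbf x}$, and

$$\operatorname{cov}\{z_j,z_h\}=\frac{n}{m(n-1)}\big(\delta_{jh}-n\bar{\mathbf w}_j\bar{\mathbf w}_h\big)\big(\|\mathbf x\|_2^2-n\bar{\mathbf x}^2\big).\tag{5}$$

(b) Suppose $\sigma_j>0$, and let $p_j\triangleq\|T\mathbf w_j^T\|_2^2/\|T\mathbf w_j^T\|_\infty^2$ and $q\triangleq\|T\mathbf x\|_2^2/\|T\mathbf x\|_\infty^2$. For $t\ge0$,

$$\Pr\{|z_j-\mu_j|>t\sigma_j\}\le2\exp\Big[-\frac{t^2\max\{p_j,q\}}{6(n-1)}\Big].\tag{6}$$

(c) Under (1) and (2), $\{\mathbf u^{(n)}\}$ is AMN. □

Parts (a) and (c) are those of Theorem 3 of [1]. The tail bound there is $2\exp[-t^2\tau_j^2/(8n+4t\tau_j)]$, with $\tau_j^2=p_jq/(n-1)$. It follows from (6), because $p_j,q\le n$ gives

$$\frac{\tau_j^2}{8n+4t\tau_j}\le\frac{p_jq}{8n(n-1)}\le\frac{\max\{p_j,q\}}{8(n-1)}.$$

For a non-constant Walsh–Hadamard row $p_j=n$, so (6) is at most $2e^{-t^2/6}$ for every non-constant signal. Bounds of the type in Lemma 2(b) are known with better constants; see Barber [15] and the references there.

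## V. DISCUSSION

The saving over the usual transposition proofs can be seen directly. In the setting of Lemma 2, put $D_k=d_{\pi(k)}$ and let $\Delta_{kl}$ be the change in $X$ when $D_k$ and $D_l$ are exchanged. Such proofs begin with an identity

$$E\{Xf(X)\}=\frac1n\sum_{k,l}E\big\{G_{kl}\,[f(X+\Delta_{kl})-f(X)]\big\},$$

and must then show that $V\triangleq n^{-1}\sum_{k,l}G_{kl}\Delta_{kl}$ may be replaced by $\sigma^2$. With $A=\|\mathbf a\|_2^2\|\mathbf d\|_2^2$, expanding the products gives:

| Weight $G_{kl}$ | Source | $V$ |
|---|---|---|
| $\Delta_{kl}/4$ | exchangeable pairs [7], [9], [12] | $\frac12\sum_ka_k^2D_k^2+(A/2+X^2)/n$ |
| $-a_kD_k$ | implicit in [10]; see [8, Sec. 4.1] | $\sum_ka_k^2D_k^2+X^2/n$ |
| $a_kD_l$ | this paper | $(A+X^2)/n$ |

The first two rows contain a second permuted sum, $\sum_ka_k^2D_k^2$, which has to be controlled. Our identity is twice the first minus the second, and that sum cancels. The only random term left is $X^2/n$, whose mean is $\sigma^2/n$.

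The closed form uses the product structure $a_kd_{\pi(k)}$, which every projection of an SRM has. The papers [10]–[12] treat general arrays and obtain Berry–Esseen bounds, and we do not claim to simplify those results.

The proof is nevertheless quantitative. Suppose (2) holds and $\omega_n=O(n^{-1/2})$, as for the Walsh–Hadamard and cosine transforms. At each fixed argument, the characteristic function of $\tilde{\mathbf u}^{(n)}$ is then within $O(1/n)$ of its limit for LR, and within $O(n^{-1/2})$ for GR.

## APPENDIX: PROOFS

We use one limit theorem.

*Lévy's continuity theorem* [16]: Random vectors $\mathbf v_n\in\mathbb R^r$ converge in distribution to $\mathbf v$ if $E\{e^{i\boldsymbol\alpha^T\mathbf v_n}\}\to E\{e^{i\boldsymbol\alpha^T\mathbf v}\}$ for every $\boldsymbol\alpha\in\mathbb R^r$. □

We also use two elementary inequalities. First, for $\nu,t\ge0$,

$$E\{e^{\lambda X}\}\le e^{\lambda^2\nu^2/2}\ \text{ for all }\lambda\in\mathbb R\quad\Longrightarrow\quad\Pr\{|X|>t\nu\}\le2e^{-t^2/2}.\tag{7}$$

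For $\nu>0$ this is Markov's inequality applied to $e^{\pm tX/\nu}$. For $\nu=0$ the hypothesis forces $X=0$.

Second, if the entries of $\mathbf v\in\mathbb R^n$ sum to zero, then $\sum_{k,l}(v_k-v_l)^2=2n\|\mathbf v\|_2^2$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{k,l}|v_k||v_k-v_l|\le\sqrt2\,n\|\mathbf v\|_2^2.\tag{8}$$

Double sums always run over all $n^2$ pairs.

*Proof of Lemma 1:* (a) The summands are independent and symmetric.

(b) For a sign and for a cosine, respectively, $E\{e^{\lambda Y_k}\}$ equals

$$\sum_{p\ge0}\frac{\lambda^{2p}}{(2p)!}\le e^{\lambda^2/2},\qquad\sum_{p\ge0}\frac{(\lambda^2/4)^p}{(p!)^2}\le e^{\lambda^2/4}.$$

In both cases the bound is $\exp(\lambda^2E\{Y_k^2\}/2)$. By independence, (7) applies with $\nu=\sigma$.

(c) Let $s_k=c_k^2E\{Y_k^2\}$. Since $|Y_k|\le1$, both $s_k^2$ and $E\{(c_kY_k)^4\}$ are at most $c_k^2s_k$. By Taylor's theorem, the numbers $E\{e^{ic_kY_k}\}=E\{\cos c_kY_k\}$ and $e^{-s_k/2}$ both lie between $1-s_k/2$ and $1-s_k/2+c_k^2s_k/8$. They also lie in $[-1,1]$. Hence their products over $k$ differ by at most $\sum_kc_k^2s_k/8\le\sigma^2\|\mathbf c\|_\infty^2/8$. □

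*Proof of Lemma 2:* Let $D_k=d_{\pi(k)}$. Exchanging $D_k$ and $D_l$ preserves the joint distribution of $D_1,\dots,D_n$, and adds

$$\Delta_{kl}=(a_k-a_l)(D_l-D_k)$$

to $X$. Hence $E\{D_kf(X)\}=E\{D_lf(X+\Delta_{kl})\}$ for any $f:\mathbb R\to\mathbb C$. Multiply by $a_k/n$, sum over $k$ and $l$, and use $\sum_lD_l=0$ to get

$$E\{Xf(X)\}=\frac1n\sum_{k,l}E\big\{a_kD_l\,[f(X+\Delta_{kl})-f(X)]\big\}.\tag{9}$$

Moreover, for every permutation,

$$\sum_{k,l}a_kD_l\Delta_{kl}=\sum_{k,l}(a_k^2-a_ka_l)(D_l^2-D_kD_l)=\|\mathbf a\|_2^2\|\mathbf d\|_2^2+X^2,\tag{10}$$

because the two cross terms contain the factors $\sum_lD_l=0$ and $\sum_ka_k=0$. We now make three choices of $f$.

(a) Since $E\{D_k\}=0$, we have $E\{X\}=0$. Take $f(s)=s$. Then (9) and (10) give $n\sigma^2=\|\mathbf a\|_2^2\|\mathbf d\|_2^2+\sigma^2$, which is the stated formula.

(b) Take $f(s)=e^{\lambda s}$ with $\lambda\ge0$, and let $M(\lambda)=E\{e^{\lambda X}\}$. We have

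$$|e^u-e^v|\le|u-v|\,\frac{e^u+e^v}2,\qquad|a_kD_l\Delta_{kl}|\le2\|\mathbf d\|_\infty^2|a_k||a_k-a_l|.$$

As $X+\Delta_{kl}$ has the same distribution as $X$, (9) and (8) give

$$M'(\lambda)\le\lambda M(\lambda)\,\frac{2\|\mathbf d\|_\infty^2}n\sum_{k,l}|a_k||a_k-a_l|\le\lambda\nu^2M(\lambda),\qquad\nu\triangleq\sqrt3\,\|\mathbf a\|_2\|\mathbf d\|_\infty .$$

Integrating, $M(\lambda)\le e^{\lambda^2\nu^2/2}$. Replacing $\mathbf a$ by $-\mathbf a$ covers $\lambda<0$, and (7) gives the bound. The two vectors may be interchanged because $X=\sum_kd_ka_{\pi^{-1}(k)}$.

(c) Take $f(s)=e^{its}$ with $0\le t\le1$. Let $\varphi(t)=E\{e^{itX}\}$ and $\gamma=\|\mathbf a\|_\infty\|\mathbf d\|_\infty$, so that $|\Delta_{kl}|\le4\gamma$. Then

$$|e^{it\Delta_{kl}}-1-it\Delta_{kl}|\le t^2\Delta_{kl}^2/2\le2\gamma t|\Delta_{kl}|.$$

By (a), the right side of (10) equals $n\sigma^2+(X^2-\sigma^2)$. So (9) becomes

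$$\varphi'(t)=iE\{Xe^{itX}\}=-\sigma^2t\,\varphi(t)-\frac tnE\{(X^2-\sigma^2)e^{itX}\}+Q(t),\tag{11}$$

with a remainder satisfying

$$|Q(t)|\le\frac{2\gamma t}n\sum_{k,l}|a_k||a_k-a_l|\;E\{|D_l||D_l-D_k|\}.$$

For $k\ne l$, the pair $(\pi(l),\pi(k))$ is uniform over the $n(n-1)$ pairs of distinct indices. By (8), the last expectation is therefore at most $\sqrt2\|\mathbf d\|_2^2/(n-1)$. Applying (8) to $\mathbf a$ as well gives $|Q(t)|\le4\gamma\sigma^2t$. Since $E\{|X^2-\sigma^2|\}\le2\sigma^2$, (11) yields

$$|\varphi'(t)+\sigma^2t\,\varphi(t)|\le\varepsilon\sigma^2t,\qquad\varepsilon\triangleq4\gamma+2/n.$$

Multiply by $e^{\sigma^2t^2/2}$ and integrate over $[0,1]$ to obtain $|e^{\sigma^2/2}\varphi(1)-1|\le\varepsilon(e^{\sigma^2/2}-1)$. Hence $\mathcal E(X)\le\varepsilon$. □

*Proof of Lemma 3:* We first reprove the eigenvalue bound of [1, Lemma 3]. The matrices $K_n=(m/n)\operatorname{cov}\{\mathbf u^{(n)}\}$ are positive semidefinite with bounded diagonals, so they are bounded. If their smallest eigenvalues tended to zero along a subsequence, a further subsequence would converge to a singular matrix. A nonzero vector in its kernel would violate (2). So $K_n^{-1/2}$ exists and is bounded for large $n$.

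Fix $\boldsymbol\alpha\in\mathbb R^r$. Let $\boldsymbol\theta$ have the entries of $K_n^{-1/2}\boldsymbol\alpha$ in positions $j_n(1),\dots,j_n(r)$, and zeros elsewhere. Then $\|\boldsymbol\theta\|_1$ is bounded, and $X_{\boldsymbol\theta}=\boldsymbol\alpha^T\tilde{\mathbf u}^{(n)}$ has variance $\|\boldsymbol\alpha\|_2^2$. By hypothesis,

$$E\{\exp(i\boldsymbol\alpha^T\tilde{\mathbf u}^{(n)})\}\to\exp(-\|\boldsymbol\alpha\|_2^2/2),$$

and Lévy's theorem applies. □

*Proof of Theorem 1:* Here $E\{\mathbf z\}=\mathbf 0$ and $X_{\boldsymbol\theta}=\sum_kc_kb_k$, with $c_k=(W^T\boldsymbol\theta)_kx_k$. Lemma 1(a) gives symmetry and $\operatorname{var}\{X_{\boldsymbol\theta}\}=\sum_k(W^T\boldsymbol\theta)_k^2x_k^2$, which proves (a). Lemma 1(b) with $\boldsymbol\theta=\mathbf e_j$ proves (b).

For (c), equation (3) gives $(m/n)\sigma_j^2\le x_{\max}^2$. If $\boldsymbol\theta$ is supported on $J_n$, then $\|\mathbf c\|_\infty\le x_{\max}\|\boldsymbol\theta\|_1\omega_n$. By (1) and Lemma 1(c), the hypotheses of Lemma 3 hold. □

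*Proof of Theorem 2:* Again $E\{\mathbf z\}=\mathbf 0$. Now $X_{\boldsymbol\theta}=\sum_kg_kb_k$, with $g_k=(F\boldsymbol\theta)_k^*(F\mathbf x)_k$. Since $\boldsymbol\theta$ and $\mathbf x$ are real, $g_{k'}=g_k^*$, and so

$$X_{\boldsymbol\theta}=\sum_{k=k'}g_kb_k+\sum_{k<k'}2\operatorname{Re}(g_kb_k).$$

A uniform angle remains uniform after a shift. Hence this is a sum as in Lemma 1, with $c_k=g_k$ for the signs and $c_k=2|g_k|$ for the cosines. It is symmetric, and by Parseval's identity

$$\operatorname{var}\{X_{\boldsymbol\theta}\}=\sum_{k=1}^n|g_k|^2=\frac1n\sum_{j,h}\theta_j\theta_h\sum_{k=1}^n|(F\mathbf x)_k|^2e^{2\pi i(k-1)(j-h)/n}=\frac1n\sum_{j,h}\theta_j\theta_h\,\rho(j-h).$$

As $\rho$ is even, this proves (a). Lemma 1(b) with $\boldsymbol\theta=\mathbf e_j$ proves (b).

For (c), equation (4) gives $(m/n)\sigma_j^2\le x_{\max}^2$. Also $\|\mathbf c\|_\infty\le2\|\boldsymbol\theta\|_1n^{-1/2}\|F\mathbf x\|_\infty$, which tends to zero when $\|\boldsymbol\theta\|_1$ is bounded. Apply Lemma 1(c) and Lemma 3. □

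*Proof of Theorem 3:* Let $\mathbf v=W^T\boldsymbol\theta$, $\mathbf a=T\mathbf x$ and $\mathbf d=T\mathbf v$. Then

$$\sqrt{m/n}\;\boldsymbol\theta^T\mathbf z=\sum_kx_kv_{\pi(k)}=n\bar{\mathbf x}\bar{\mathbf v}+\sum_ka_kd_{\pi(k)}.$$

(a) By Lemma 2(a), the last sum has mean zero. This gives $\mu_j$ and shows that the sum equals $X_{\boldsymbol\theta}$. Its variance is

$$\frac{\|T\mathbf x\|_2^2}{n-1}\,\boldsymbol\theta^TWTW^T\boldsymbol\theta .$$

Since $(WTW^T)_{jh}=\delta_{jh}-n\bar{\mathbf w}_j\bar{\mathbf w}_h$ and $\|T\mathbf x\|_2^2=\|\mathbf x\|_2^2-n\bar{\mathbf x}^2$, we obtain (5).

(b) For $\boldsymbol\theta=\mathbf e_j$, the standard deviation of $X_{\boldsymbol\theta}$ is

$$\sqrt{\frac{p_j}{n-1}}\;\|\mathbf a\|_2\|\mathbf d\|_\infty=\sqrt{\frac q{n-1}}\;\|\mathbf d\|_2\|\mathbf a\|_\infty .$$

The two forms of Lemma 2(b) now give (6).

(c) By (5), $(m/n)\sigma_j^2\le\|\mathbf x\|_2^2/(n-1)\le2x_{\max}^2$. If $\boldsymbol\theta$ is supported on $J_n$, then $\|\mathbf a\|_\infty\le2x_{\max}$ and $\|\mathbf d\|_\infty\le2\|\boldsymbol\theta\|_1\omega_n$. Lemma 2(c) gives

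$$\mathcal E(X_{\boldsymbol\theta})\le16\,x_{\max}\|\boldsymbol\theta\|_1\,\omega_n+2/n .$$

By (1), the hypotheses of Lemma 3 hold. □
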